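\documentclass[10pt, conference, letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{When One More Retry Hurts:\\ The Limits of Prioritization via Retries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A microservice network can favor valuable requests by allowing them more attempts. Lavi, Tavori, Levy and Bremler-Barr proposed this mechanism, \textit{DiffTry}, with a network-wide guarantee: a class that is given more retries completes at least as many requests. We show that the guarantee fails with three or more classes, and we determine exactly how badly, in their fluid model.

On acyclic networks of depth $d$ with class-dependent routing, giving a class more retries can multiply its own rejection rate by a factor whose supremum is $2^{d-1}-d+1$. This holds for every budget vector with at least three classes and for every increase. If the other classes' budgets are not all equal, then on any finite range of budgets the completion probability of a class can follow any prescribed curve to within $\varepsilon$, using $O(\log(1/\varepsilon))$ services. This order is optimal.

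For class-independent routing, with or without cycles, the factor is at most $2$, and we characterize the increases that never hurt. Raising a class from $n$ to $n'$ attempts is always safe if and only if the budgets above $n'$ take at most one value, or all other budgets lie within a factor $n'/n$ of each other.
\end{abstract}

\section{Introduction}

Cloud applications consist of many services that scale separately, and a service that falls behind must reject some requests. Operators would like these rejections to fall on the least valuable traffic. \textit{DiffTry}~\cite{difftry} does this with no coordination: each class has its own retry budget, and at an overloaded service a larger budget gives a better chance of admission.

An operator, however, cares about end-to-end completion. Upgrading a class changes the traffic that every downstream service receives. The least one would ask is that an upgrade does not harm the upgraded class. Theorem~3 of~\cite{difftry} asserts this for all networks and any number of classes, and asserts also that no other class gains. Remark~1 there concludes that a prioritized class does at least as well as it would under equal budgets.

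In this paper we determine how much of this guarantee can hold.

\subsection{A Retry That Backfires}
\label{sec:example}

Consider three classes $p,q,r$ and three services:
\begin{itemize}
\item Service~1 has capacity $100$. It receives external traffic of classes $p$ and $q$, at rate $80$ each.
\item Service~2 has capacity $90$. It receives the class-$q$ output of Service~1 and external class-$r$ traffic at rate $50$.
\item Service~3 has capacity $5035$. It receives the class-$p$ output of Service~1, the class-$r$ output of Service~2, and external class-$p$ traffic at rate $4940$.
\end{itemize}
All other output leaves the network. An overloaded service rejects each attempt with the probability $s$ that makes its output equal to its capacity.

Without retries, Service~1 outputs $50$ of each class and Service~2 outputs $45$ of each class. Service~3 is then exactly full. Class $p$ loses requests at rate $30$.

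Now allow class $p$ one retry everywhere. Service~1 has $s=1/2$ and outputs $60$ of class $p$ and $40$ of class $q$. This relieves Service~2, which passes all $50$ of class $r$. Service~3 receives $5000$ of class $p$ and $50$ of class $r$, so it has $s=1/20$. Class $p$ now loses $20+5000/400=32.5$, while the completion rate of class $r$ rises from $45$ to $47.5$.

Both parts of the guarantee therefore fail. The proof in~\cite{difftry} uses the claim that a service preserves the order ``more of class $p$, less of every other class.'' That claim is correct for two classes. With three classes, less of class $q$ makes room for class $r$, which can later displace class $p$.

\subsection{Main Contributions: Analysis and Results}

The damage in the example is small, so one might hope for an approximate guarantee. We settle this question in the fluid model of~\cite{difftry}, which is recalled in Sec.~\ref{sec:model}. Sec.~\ref{sec:single} develops the building blocks for our constructions.

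We first find the exact worst case on acyclic networks (Sec.~\ref{sec:exact}). With at least three classes and class-dependent routing, an upgrade can multiply the upgraded class's rejection rate by up to $2^{d-1}-d+1$ at depth $d$, and by no more. The answer does not depend on the budgets, on the class, or on the size of the upgrade.

We then show that the damage can be almost total (Sec.~\ref{sec:curve}). If the other classes' budgets are not all equal, any response to finitely many budgets is realized to within $\varepsilon$ by an acyclic network of $O(\log(1/\varepsilon))$ services. If they are all equal, the same is true for budgets from the common value upward, without the size bound. In particular, one retry beyond an equal-budget baseline can take a class from nearly full completion to nearly none.

Lastly, we treat class-independent routing, cycles included (Sec.~\ref{sec:independent}). Here an upgrade at most doubles the rejection rate, and we characterize the upgrades that are safe on every network. An upgrade into either of the two highest budget levels is always safe. Below these levels, safety depends on a ratio of budgets. For example, when the other two classes have $6$ and $3$ attempts, raising the third from $1$ to $2$ is always safe. When they have $7$ and $3$, it is not. Sec.~\ref{sec:conclusion} concludes.

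\section{Related Work}

The closest work is~\cite{difftry}, from which we take the model and the question. It bounds the $\ell_1$ norm of the Jacobian of a service by $2$, which already suggests that disturbances grow by at most a factor $2$ per hop. It does not examine whether such growth occurs or whom it harms. Its two-class experiments are unaffected by our counterexamples. RetryGuard~\cite{retryguard} uses a fluid model of retries without priorities, and~\cite{mehan} studies the growth in the \emph{number of attempts} when retries are nested along a call chain. The growth found here has another cause, since retries in our model are not nested.

Harmful local improvements are familiar from Braess's paradox in queueing and loss networks~\cite{cohenkelly,bkt}, and from the non-monotone stability regions of multiclass priority networks~\cite{dumas}. Knock-on effects of alternating sign are classical in loss networks~\cite{kelly}. Lin, Roughgarden, Tardos and Walkover~\cite{lrtw} showed that Braess's paradox can be exponentially severe in multicommodity selfish routing. We follow them in measuring a paradox by a worst-case ratio, although our routes and capacities stay fixed. The equations for total traffic in Sec.~\ref{sec:independent} are those of Goodman and Massey~\cite{gm}. We know of no earlier bound on the harm done by a larger \textit{DiffTry} budget, and of no characterization of the safe increases.

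\section{\textit{DiffTry}: Model and Upgrades}
\label{sec:model}

There are $P$ classes. The \emph{budget} $n_c\ge1$ of class $c$ is the number of attempts it may make at each service. Thus $n_c=k_c+1$, where $k_c$ is the retry limit of~\cite{difftry}. We write $|v|=\sum_c|v_c|$ and $z^\pm=\max(\pm z,0)$.

A service with capacity $\mu>0$ and input rates $x\in\mathbb R_+^P$ has output rates
\begin{equation}
y_c=x_cS_c,\qquad S_c=1-s^{n_c}.
\label{eq:service}
\end{equation}
Here $s=0$ if $|x|\le\mu$. Otherwise the service is \emph{overloaded}, and $s$ is the unique number in $(0,1)$ for which $|y|=\mu$.

A network has external arrival rates $\gamma_{i,c}$ and, for each class, a substochastic routing matrix $(f^c_{i,j})$ of spectral radius less than one. Its services obey~\eqref{eq:service} and
\begin{equation}
x_{i,c}=\gamma_{i,c}+\sum_j y_{j,c}f^c_{j,i}.
\label{eq:network}
\end{equation}
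A solution exists by Brouwer's theorem, applied to the box between zero and the rates of the network without rejections. Scaling all arrival rates and capacities by a common factor scales the solutions by that factor.

Let $e_{i,c}=1-\sum_jf^c_{i,j}$ be the fraction of output that leaves the network. The \emph{completion rate} and the \emph{rejection rate} of class $c$ are
\[
\Gamma_c=\sum_i e_{i,c}\,y_{i,c},\qquad R_c=\sum_i(x_{i,c}-y_{i,c}).
\]
Summing~\eqref{eq:network} gives $\Gamma_c+R_c=\sum_i\gamma_{i,c}$. The \emph{completion probability} is $C_c=\Gamma_c/\sum_i\gamma_{i,c}$.

The network is a \emph{DAG} if the union of the routing graphs of all classes is acyclic. Its \emph{depth} is then the largest number of services on a directed path, and its solution is unique. Routing is \emph{class-independent} if $f^c_{i,j}=f_{i,j}$ for all $c$.

\begin{definition}[Upgrade]
An \emph{upgrade} of class $p$ changes its budget from $n$ to $n'>n$ at every service, and changes nothing else.
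\end{definition}

Primes denote quantities after the upgrade. We write $\Delta x_i=x_i'-x_i$ and $\Delta y_i=y_i'-y_i$, which are vectors in $\mathbb R^P$.

\section{Analysis of a Single Service and of a Line}
\label{sec:single}

We first record how one service reacts to a change. We then build three devices out of ordinary services.

\subsection{Response of a Single Service}

\begin{lemma}
\label{lem:basic}
Every service has the following properties.
\begin{enumerate}
\item[(a)] $|y|=\min(|x|,\mu)$, and $s\ge1-\mu/|x|$ under overload.
\item[(b)] If $x_c$ grows by $u$, then $y_c$ grows by an amount in $[0,u]$. No other output grows, and the other outputs fall by at most $u$ in total.
\item[(c)] If class $p$ is upgraded and $x$ is held fixed, then $y_p$ grows by some $\delta\in[0,x_p-y_p]$. No other output grows, and the other outputs fall by $\delta$ in total.
\end{enumerate}
\end{lemma}

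\begin{proof}
The total loss is $\sum_cx_cs^{n_c}\le|x|s$, which gives (a). The sum $\sum_cx_c(1-s^{n_c})$ decreases in $s$ and is nondecreasing in each $x_c$ and $n_c$. So $s$ does not fall in (b) or in (c), and no other output grows. In (b), $y_c$ grows by at most $u$ because $S_c$ does not grow. It grows by at least the total fall of the others because $|y|$ does not fall. In (c), $|y|$ is unchanged and $y_p'\le x_p$.
\end{proof}

\subsection{Three Building Blocks}

In the next three lemmas we fix a finite set of budget vectors, a rate bound $X>0$ and a tolerance $\xi>0$. Each device works for all of these budget vectors at once. A \emph{carrier} is a large external stream of one class. A \emph{line} is a sequence of services, each of which sends all of its output to the next.

\begin{lemma}[Displacement]
\label{lem:disp}
Let a service of capacity $B+m$, with $m\ge0$, receive a class-$\kappa$ carrier of rate $B$ and traffic of other classes of total rate $z\le X$. If $B$ is large enough, the other classes lose at most $\xi$ in total, and the loss of the carrier is within $\xi$ of $(z-m)^+$.
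\end{lemma}

\begin{proof}
The total loss is $(z-m)^+\le X$, so $Bs^{n_\kappa}\le X$. Hence $s\to0$ uniformly as $B\to\infty$. The other classes lose at most $Xs$.
\end{proof}

Thus a class with enough volume bears almost all the losses of a service, whatever its budget. A line of services can also sort the other classes by budget.

\begin{lemma}[Sieve]
\label{lem:sieve}
For every class $\kappa$ and threshold $\alpha>0$ there is a line, fed by a class-$\kappa$ carrier, with the following properties for every additional input of total rate at most $X$. The total output is a constant, independent of the input and of the budget vector. A class $c\ne\kappa$ loses at most $\xi$ if $n_c/n_\kappa>\alpha$, and has output at most $\xi$ if $n_c/n_\kappa<\alpha$.
\end{lemma}

We say that the sieve \emph{passes} class $c$ in the first case and \emph{blocks} it in the second.

\begin{proof}
For $\eta\in(0,1)$, take $M=\lceil\eta^{-\alpha}\rceil$ services with capacities $B(1-\eta)^j$, $1\le j\le M$, and a carrier of rate $B$. Every service is overloaded, so the total output is $B(1-\eta)^M$. Dividing the loss of service $j$ by $B$ gives
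\[
(1-\eta)^{j-1}s_j^{n_\kappa}=(1-\eta)^{j-1}\eta+O(X/B).
\]
So as $B\to\infty$, the fraction of class $c$ that survives the line tends uniformly to $(1-\eta^{n_c/n_\kappa})^M$. As $\eta\to0$, this tends to $1$ if $n_c/n_\kappa>\alpha$ and to $0$ if $n_c/n_\kappa<\alpha$. Choose $\eta$ small, and then $B$ large.
\end{proof}

The last device has no carrier. It turns any difference in budgets into almost strict priority.

\begin{lemma}[Priority line]
\label{lem:prio}
For every $\mu>0$ there is a line with the following properties for every input $x$ with $|x|\le X$. The total output is $\min(|x|,\mu)$. For each budget value $\nu$, the classes with $n_c\ge\nu$ have total output at least
\[
\min\Bigl(\sum_{c:\,n_c\ge\nu}x_c,\ \mu\Bigr)-\xi .
\]
\end{lemma}

\begin{proof}
Take capacities $\mu+(M-j)X/M$, $1\le j\le M$. The total output is as claimed, and each service loses at most $X/M$. Call a class high if $n_c\ge\nu$, and low otherwise. We may assume $\nu\ge2$.

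The services whose low input is at least $\xi$ form an initial segment of the line. At each of them the low loss is at least $\xi s^{\nu-1}$, so
\[
s\le s_M:=\bigl(X/(M\xi)\bigr)^{1/(\nu-1)}.
\]
The high loss there is at most $Xs^\nu$, which is at most $Xs_M/\xi$ times the low loss. Over the whole segment the high loss is therefore at most $X^2s_M/\xi$. This is at most $\xi$ for large $M$.

If no later service is overloaded, we are done. Otherwise the last overloaded service outputs at least $\mu$, of which less than $\xi$ is low, and nothing is lost after it.
\end{proof}

By scaling, the lengths of these lines depend on $X$, $\mu$ and $\xi$ only through their ratios.

\section{Analysis of Upgrades on DAG Networks}
\label{sec:dag}

In this section routing may depend on the class. Since the networks are acyclic, their solutions are unique and no question of convergence arises.

\subsection{The Exact Worst Case}
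\label{sec:exact}

\begin{theorem}[Worst-case cost of an upgrade]
\label{thm:exact}
Fix $P\ge3$, any budgets, any upgrade of any class $p$, and $d\ge1$. Every DAG of depth at most $d$ satisfies
\[
R_p'\le\bigl(2^{d-1}-d+1\bigr)R_p .
\]
No smaller factor is valid, even for DAGs with at most $3d-2$ services.
\end{theorem}

The factors for $d=1,2,3,\dots$ are $1,1,2,5,12,27,\dots$. In particular, the example of Sec.~\ref{sec:example} has the smallest possible depth. The upper bound weighs each disturbance by the harm it can still do to class $p$. The lower bound routes each disturbance so that it does this harm.

\begin{proof}[\textbf{Proof of the upper bound}]
For $v\in\mathbb R^P$ let $\Phi_0(v)=-v_p$, and for $j\ge1$ let
\begin{align*}
\Phi_j(v)={}&(2^{j-1}-j)\,v_p^++2^{j-1}v_p^-\\
&+\sum_{c\ne p}\bigl(2^{j-1}v_c^++(2^{j-1}-1)\,v_c^-\bigr).
\end{align*}
Write $\Phi_j(v)=\sum_c\Phi_{j,c}(v_c)$. Each $\Phi_{j,c}$ is sublinear, that is, subadditive and positively homogeneous. Also $\Phi_{j,c}\le\Phi_{j+1,c}$.

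\emph{Changing the input.} With budgets fixed, we claim that an input change $v$ at a service produces an output change $w$ with
\begin{equation}
\Phi_j(w)\le\Phi_{j+1}(v).
\label{eq:onehop}
\end{equation}
Change the inputs one at a time. Since $\Phi_j$ is subadditive and $\Phi_{j+1}$ is a sum over coordinates, it suffices to treat a change of size $u$ in one coordinate. For $j\ge1$ put $A=2^{j-1}$. Lemma~\ref{lem:basic}(b) gives the following bounds, where $c\ne p$:
\[
\begin{array}{l|l}
\text{change}&\text{upper bound on }\Phi_j(w)/u\\\hline
x_p\text{ rises}&(A-j)+(A-1)=2^j-(j+1)\\
x_p\text{ falls}&A+A=2^j\\
x_c\text{ rises}&A+A=2^j\\
x_c\text{ falls}&(A-1)+A=2^j-1.
\end{array}
\]
In each row, the first summand comes from the changed class and the second from all other classes. The results are the coefficients of $\Phi_{j+1}$. For $j=0$, the output $y_p$ falls only if $x_p$ falls or another input rises, and then by at most $u$. This matches $\Phi_1(v)=v_p^-+\sum_{c\ne p}v_c^+$, and proves~\eqref{eq:onehop}.

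\emph{Changing the budget.} By Lemma~\ref{lem:basic}(c), an upgrade at fixed input produces an output change $w$ with
\begin{equation}
\Phi_j(w)\le(2^j-j-1)(x_p-y_p),\qquad j\ge0.
\label{eq:source}
\end{equation}

\emph{Summing over the network.} Let $h_i\le d-1$ be the largest number of services that follow $i$ on a path. At service $i$, change the budget first and the input second. By~\eqref{eq:source} and~\eqref{eq:onehop},
\[
\Phi_{h_i}(\Delta y_i)\le\Phi_{h_i+1}(\Delta x_i)+(2^{d-1}-d)(x_{i,p}-y_{i,p}).
\]
If $f^c_{m,i}>0$ then $h_i+1\le h_m$. Hence~\eqref{eq:network} and sublinearity give
\[
\sum_i\Phi_{h_i+1}(\Delta x_i)\le\sum_{m,c}(1-e_{m,c})\,\Phi_{h_m,c}(\Delta y_{m,c}).
\]
Summing the previous inequality over $i$ and cancelling,
\[
\sum_{m,c}e_{m,c}\,\Phi_{h_m,c}(\Delta y_{m,c})\le(2^{d-1}-d)R_p .
\]
Since $\Phi_{h_m,c}\ge\Phi_{0,c}$, the left side is at least $\Gamma_p-\Gamma_p'=R_p'-R_p$.
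\end{proof}

\begin{proof}[\textbf{Proof of the lower bound}]
For $d=1$, take one overloaded service that carries only class $p$. For $d\ge2$, choose two further classes $q,r$ and a small $\xi>0$.

\emph{The source.} Choose a real $\beta\in(n,n')$ and a small $\eta>0$. The first service receives $x_p=\eta^{-\beta}$ and $x_q=\eta^{-n_q}$, and has capacity $x_p+x_q-1$. Its total loss is $1$.

Before the upgrade, $x_ps^n\le1$, so class $q$ loses at most $\eta^{n_q(\beta/n-1)}$. After it, $x_q(s')^{n_q}\le1$, so class $p$ loses at most $\eta^{n'-\beta}$. For small $\eta$ both bounds are below $\xi$. Up to $O(\xi)$, the upgrade thus moves one unit of loss from $p$ to $q$.

\emph{The layers.} For $1\le j\le d-1$, layer $j$ has three services $U_j,V_j,W_j$. The source sends class $p$ to $U_1$ and class $q$ to $W_1$. The carriers and routes are as follows:
\[
\begin{array}{c|c|l}
\text{service}&\text{carrier}&\text{routing of the output}\\\hline
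U_j&q&p\to U_{j+1},\quad q\to W_{j+1}\\
V_j&p&r\to V_{j+1},\quad p\to W_{j+1}\\
W_j&r&r\to V_{j+1},\quad p,q\to W_{j+1}.
\end{array}
\]
The output of the last layer leaves the network. As an exception, $U_{d-1}$ has no carrier, and its capacity equals its input before the upgrade.

Fix the other services layer by layer. The traffic that a service receives from the previous layer never includes its carrier's class. Let $z$ and $z'$ be its total rates before and after the upgrade, and apply Lemma~\ref{lem:disp} with $m=\min(z,z')$. Up to $O(\xi)$, this traffic passes intact, and the carrier loses $(z-z')^+$ before the upgrade and $(z'-z)^+$ after it. So the output of the carrier changes by $-(z'-z)$.

\emph{The recursion.} Let $u_j$, $a_j$ and $-b_j$ be the values of $z'-z$ at $U_j$, $V_j$ and $W_j$. The following identities hold up to $O(\xi)$, with constants depending only on $d$. We have $(u_1,a_1,b_1)=(1,0,1)$ and
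\[
u_{j+1}=u_j,\quad a_{j+1}=a_j+b_j,\quad b_{j+1}=b_j+a_j+u_j .
\]
Therefore $u_j=1$, $a_j=2^{j-1}-1$ and $b_j=2^{j-1}$.

Before the upgrade, class $p$ loses one unit at the source and nothing elsewhere, so $R_p=1$. After it, class $p$ loses $a_j$ at each $V_j$ and one unit at $U_{d-1}$. Hence
\[
R_p'=1+\sum_{j=1}^{d-1}(2^{j-1}-1)=2^{d-1}-d+1 .
\]
Letting $\xi\to0$ completes the proof.
\end{proof}

\subsection{Arbitrary Response to the Budget}
\label{sec:curve}

The networks above use very large carriers, so their rejection \emph{probabilities} are small even after the upgrade. We next show that the paradox is not confined to small probabilities. Write $C_p(n)$ for the completion probability of class $p$ when its budget is $n$.

\begin{theorem}[Every response curve occurs]
\label{thm:curve}
Fix $P\ge3$, a class $p$, the budgets of the other classes, and an integer $K\ge1$. Let $I=\{1,\dots,K\}$ if the other budgets are not all equal, and $I=\{n_0,\dots,K\}$ if they all equal $n_0\le K$. For every $g:I\to[0,1]$ and $\varepsilon\in(0,1/2)$ there is a DAG with
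\[
|C_p(n)-g(n)|\le\varepsilon\qquad\text{for all }n\in I .
\]
If the other budgets are not all equal, $O(\log(1/\varepsilon))$ services suffice. The implied constant depends only on $K$ and on those budgets.
\end{theorem}

For example, a class can be almost fully served when its budget in $I$ is even, and almost shut out when it is odd. The construction reads the budget with a small probe stream, amplifies the reading, and uses the result to flood the main traffic.

\begin{proof}[\textbf{Proof}]
Among the classes other than $p$, choose distinct $q,r$ with $n_q$ largest and $n_r$ smallest.

For $J\subseteq I$, a \emph{$(J,A,\tau)$-signal} is a stream of one class whose rate lies in $[(1-\tau)A,A]$ when $n\in J$, and in $[0,\tau A]$ when $n\in I\setminus J$. We call $A$ its \emph{amplitude}. Splitting a signal by routing splits its amplitude. Merging signals with the same class, $J$ and $\tau$ adds their amplitudes. Below, any output with no stated destination leaves the network. Streams that share a service and have different destinations always have different classes, so the routing is admissible.

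\emph{Sensor.} Send an external class-$p$ stream of rate $a$ through a sieve with carrier class $r$, threshold $(j+\frac12)/n_r$ and tolerance $a/16$. Its output is a class-$p$ $(\{n>j\},a,\frac1{16})$-signal.

\emph{Inverter.} Fix $\ell$ with $(1-3^{-n_q})^\ell\le\frac1{16}$. Given a $(J,A,\frac18)$-signal of a class other than $q$, split it equally among $\ell$ services of capacity $A/(2\ell)$. Send an external class-$q$ stream of rate $A/(4\ell)$ through these services in turn.

If $n\notin J$, none of them is overloaded. If $n\in J$, each receives at least $7A/(8\ell)$, so $s\ge1/3$ by Lemma~\ref{lem:basic}(a). The class-$q$ output is therefore an $(I\setminus J,A/(4\ell),\frac1{16})$-signal.

\emph{Booster.} Take a $(J,A,\frac1{16})$-signal of a class $c\ne r$ whose budget exceeds $n_r$ whenever $n\in J$. Send it through $M$ priority lines in turn, each with $\mu=A$, $X=2A$ and $\xi=A/(16M)$. Each line also receives its own external class-$r$ stream of rate $A$, so its total output is exactly $A$.

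If $n\notin J$, at least $15A/16$ of this output has class $r$. If $n\in J$, the signal loses at most $\xi$ per line and stays at rate at least $7A/8$. Then at most $A/8$ of each output has class $r$. Merging the $M$ class-$r$ outputs gives an $(I\setminus J,MA,\frac18)$-signal.

\emph{Amplification.} Let $0<a<A$ be arbitrary. For each integer $j$ we build an $(\{n>j\},A,\frac18)$-signal and an $(\{n\le j\},A,\frac18)$-signal, each of class $q$ or $r$. If one of these two subsets of $I$ is empty, a zero stream and a constant external stream suffice. Otherwise $j\in I$, and we use one sensor of rate $a$.

If $n_q=n_r$, then $n>j$ implies $n>n_r$, so the sensor may feed a booster. This gives a class-$r$ signal for $\{n\le j\}$ of arbitrarily large amplitude. Passing part of it through an inverter gives the signal for $\{n>j\}$.

If $n_q>n_r$, feed the sensor into an inverter, obtaining a class-$q$ signal for $\{n\le j\}$. A booster with $M=8\ell$ followed by an inverter doubles its amplitude and keeps $\tau=\frac1{16}$. Repeat until the amplitude is at least $2A$. Passing half of the result through a booster with $M=1$ gives the signal for $\{n>j\}$. By scaling, each device used in this case has bounded size, so $O(1+\log(A/a))$ services suffice.

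\emph{The main traffic.} Decomposing $g$ into level sets, write $g=\sum_l\omega_l\mathbf 1_{J_l}$ with at most $K+1$ terms, where $J_l\subseteq I$, $\omega_l>0$ and $\sum_l\omega_l=1$. For each $l$, create an external class-$p$ stream of rate $\omega_l$. Choose $m=O(\log(1/\varepsilon))$ with $(1-(2/7)^K)^m\le\varepsilon/2$.

For each $j\in I\setminus J_l$ in turn, send stream $l$ through $m$ new services of capacity $10$. Each of them also receives an $(\{n>j-1\},8,\frac18)$-signal and an $(\{n\le j\},8,\frac18)$-signal. The amplitude $A=8m(K+1)$ supplies all the copies needed.

If $n\ne j$, such a service receives at most $8+1+1=10$ and loses nothing. If $n=j$, it receives at least $14$, so $s\ge2/7$. Thus stream $l$ completes in full when $n\in J_l$, and otherwise at most a fraction $\varepsilon/2$ of it completes. The main streams together complete at a rate in $[g(n),g(n)+\varepsilon/2]$.

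Take $a=\varepsilon/(2K)$. The sensors add class-$p$ traffic of rate at most $\varepsilon/2$, so
\[
\frac{g(n)}{1+\varepsilon/2}\le C_p(n)\le g(n)+\varepsilon .
\]
The network is acyclic, and $\log(A/a)=O(\log(1/\varepsilon))$.
\end{proof}

\begin{corollary}[Collapse by one retry]
\label{cor:collapse}
Let $P\ge3$ and $\varepsilon\in(0,1/2)$. Suppose that all budgets are equal, or that the budgets of the classes other than $p$ are not all equal. Then on some DAG, one more retry for class $p$ takes $C_p$ from at least $1-\varepsilon$ to at most $\varepsilon$. In the second case, the smallest such DAG has $\Theta(\log(1/\varepsilon))$ services for fixed budgets.
\end{corollary}

\begin{proof}
Apply Thm.~\ref{thm:curve} with $g(n)=1$ and $g(n+1)=0$. Conversely, if such a DAG has depth $d$, then Thm.~\ref{thm:exact} gives $1-\varepsilon\le2^{d-1}\varepsilon$. Hence $d\ge\log_2(1/\varepsilon)$.
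\end{proof}

\section{Analysis of Upgrades Under Class-Independent Routing}
\label{sec:independent}

The constructions of Sec.~\ref{sec:dag} send different classes along different routes. When \textit{DiffTry} is added to an application that ignores priorities, all classes may be routed alike. We now determine what can be guaranteed in that case.

\begin{definition}[Safe upgrade]
An upgrade of class $p$ is \emph{safe} if $\Gamma_p'\ge\Gamma_p$ on every network with class-independent routing, cyclic or not.
\end{definition}

\begin{theorem}[Characterization of safe upgrades]
\label{thm:safe}
Let $P\ge3$, and upgrade class $p$ from $n$ to $n'$ attempts.
\begin{enumerate}
\item[(a)] The upgrade is safe if and only if at least one of the following holds:
\begin{enumerate}
\item[(i)] the budgets that exceed $n'$ take at most one value;
\item[(ii)] $\max_{c\ne p}n_c\,/\min_{c\ne p}n_c\le n'/n$.
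\end{enumerate}
\item[(b)] We have $\Gamma_c'\le\Gamma_c$ for all $c\ne p$, on every network with class-independent routing, if and only if no budget exceeds $n'$.
\item[(c)] Every network with class-independent routing satisfies $R_p'\le2R_p$. If the upgrade is unsafe and some class has budget less than $n$, no smaller factor is valid.
\end{enumerate}
All the counterexamples can be taken to be lines with external arrivals at up to four services.
\end{theorem}

By (a) and (b), under class-independent routing the full conclusion of~\cite[Thm.~3]{difftry} on completion rates holds exactly for the upgrades that put a class at the top, possibly tied. This includes every upgrade from equal budgets.

\subsection{The Guarantees}

We compare any solution before the upgrade with any solution after it. The argument for the factor $2$ also shows that these solutions are unique.

\begin{proof}[\textbf{Proof of sufficiency, and of the bound in (c)}]
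\emph{Total rates.} Let $F=(f_{i,j})$ and $e_i=1-\sum_jf_{i,j}$. Since $F^t\to0$, a row vector $z\ge0$ with $z\le zF$ must vanish. By Lemma~\ref{lem:basic}(a), the totals satisfy
\[
|x_i|=|\gamma_i|+\sum_j\min(|x_j|,\mu_j)f_{j,i},
\]
whatever the budgets. So $z_i=\bigl||x_i'|-|x_i|\bigr|$ satisfies $z\le zF$ and vanishes. Consequently the coordinates of each $\Delta x_i$ and each $\Delta y_i$ sum to zero. Moreover,
\begin{equation}
\Delta x_i=\sum_jf_{j,i}\,\Delta y_j,\qquad\Gamma'-\Gamma=\sum_ie_i\,\Delta y_i .
\label{eq:mix}
\end{equation}

\emph{From one service to the network.} Suppose that $G$ is a sublinear function on zero-sum vectors, and that every service satisfies
\begin{equation}
G(\Delta y)\le\sigma\,G(\Delta x)\quad\text{for some }\sigma\in[0,1].
\label{eq:local}
\end{equation}
By~\eqref{eq:mix}, $z_i=G(\Delta y_i)^+$ satisfies $z\le zF$. Hence $z=0$, and $G(\Gamma'-\Gamma)\le0$. We will verify~\eqref{eq:local} using the identity
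\begin{equation}
\Delta y_c=S_c'\,\Delta x_c+(S_c'-S_c)\,x_c .
\label{eq:split}
\end{equation}

\emph{Condition (i).} Let $H$ be the set of classes with budget above $n'$, and let $L$ be the set of remaining classes other than $p$. For zero-sum $v$ define
\begin{equation}
G(v)=\sum_{c\in L}v_c^--v_p=\sum_{c\in L}v_c^++\sum_{c\in H}v_c .
\label{eq:G}
\end{equation}
If $s'\le s$, then $S_c'\ge S_c$ for all $c$, so $\Delta y_c\ge S_c'\Delta x_c$ by~\eqref{eq:split}. Also $S_c'\le S_p'$ for $c\in L$. The first form of~\eqref{eq:G} gives~\eqref{eq:local} with $\sigma=S_p'$.

If $s'>s$, then $\Delta y_c\le S_c'\Delta x_c$ for all $c\ne p$. By (i), the classes of $H$ share one value $\sigma$ of $S_c'$. If $H$ is empty, put $\sigma=1$. Since $S_c'\le\sigma$ for $c\in L$, the second form of~\eqref{eq:G} gives~\eqref{eq:local}.

Therefore $G(\Gamma'-\Gamma)\le0$, and the first form yields $\Gamma_p'\ge\Gamma_p$. If $H$ is empty, the second form yields $\Gamma_c'\le\Gamma_c$ for all $c\ne p$. This is sufficiency in (b).

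\emph{Condition (ii).} Take $G(v)=-v_p=\sum_{c\ne p}v_c$. If $S_p'\ge S_p$, then~\eqref{eq:split} gives~\eqref{eq:local} with $\sigma=S_p'$. Otherwise $(s')^{n'}>s^n$, and (ii) gives
\[
(s')^{n_c}\ge s^{\,n\,n_c/n'}\ge s^{n_b}\qquad\text{for all }b,c\ne p .
\]
So $\sigma=\min_{b\ne p}S_b$ satisfies $S_c'\le\sigma\le S_c$ for all $c\ne p$. Hence $\Delta y_c\le\sigma\Delta x_c$ for these classes, and summing gives~\eqref{eq:local}. Again $\Gamma_p'\ge\Gamma_p$.

\emph{The factor $2$.} Consider two inputs $x,\tilde x$ of a service, with equal totals and the same budgets. By symmetry assume $\tilde s\ge s$. Then $(\tilde y_c-y_c)^+\le(\tilde x_c-x_c)^+$ for each $c$. Both differences have zero sum, so $|\tilde y-y|\le|\tilde x-x|$. For two network solutions with the same budgets, $z_i=|\tilde y_i-y_i|$ thus satisfies $z\le zF$, which proves uniqueness.

For an upgrade, combining this inequality with Lemma~\ref{lem:basic}(c) gives
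\[
|\Delta y_i|\le|\Delta x_i|+2(x_{i,p}-y_{i,p}).
\]
By~\eqref{eq:mix}, $\sum_i|\Delta x_i|\le\sum_i(1-e_i)|\Delta y_i|$. Summing over $i$ yields
\[
|\Gamma'-\Gamma|\le\sum_ie_i|\Delta y_i|\le2R_p .
\]
The vector $\Gamma'-\Gamma$ has zero sum, so $R_p'-R_p=\Gamma_p-\Gamma_p'\le R_p$.
\end{proof}

\subsection{The Counterexamples}

A sieve has constant total output, so its carrier compensates for any change in the classes that it passes. We use this to hand the gain of class $p$ to a stronger class, and then to turn that class against $p$.

\begin{proof}[\textbf{Proof of necessity, and of tightness in (c)}]
Suppose that (i) and (ii) both fail. Among the classes other than $p$, let $t$ have the largest budget and $q$ the smallest. If $n_q>n'$, put $r=q$. Otherwise, use the failure of (i) to choose $r$ with $n'<n_r<n_t$. In both cases
\[
n<n'<n_r<n_t,\qquad n_q/n<n_t/n' ,
\]
where the last inequality is the failure of (ii).

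Feed class-$p$ traffic of rate $1$ into the following sequence of sieves. Each has tolerance $\xi$, and is chosen after its predecessors so that a bound on its input is known. All rates below are correct up to $O(\xi)$.
\begin{enumerate}
\item \emph{Carrier $r$, with $n/n_r<\alpha<n'/n_r$.} Class $p$ is blocked before the upgrade and passed after it. The upgrade therefore lowers the output of $r$ by $1$.
\item \emph{Carrier $t$, with $n'/n_t<\alpha<n_r/n_t$.} Under both budget vectors, $p$ is blocked and $r$ is passed. The upgrade raises the output of $t$ by $1$, say from $T$ to $T+1$.
\item \emph{Carrier $q$, with $n_r/n_q<\alpha<n_t/n_q$.} This sieve blocks $r$ and passes $t$, and it is omitted if $q=r$. In either case only $q$ and $t$ remain.
\item \emph{Carrier $p$, with $n_q/n<\alpha<n_t/n'$.} Under both budget vectors, $q$ is blocked and $t$ is passed. The upgrade lowers the output of $p$ by $1$.
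\end{enumerate}
All output of the last sieve leaves the network. Thus $\Gamma_p'-\Gamma_p=-1+O(\xi)$, which is negative for small $\xi$. This completes (a).

For (b), let $r$ be any class with $n_r>n'$, and let $t$ be any third class. Steps 1 and 2 do not use the inequality $n_r<n_t$. Ending the line after them gives $\Gamma_t'-\Gamma_t=1+O(\xi)>0$.

For (c), return to the setting of (a) and suppose that $n_q<n$. Replace the fourth sieve by a priority line with $\mu=T+1$, which also receives external class-$p$ traffic of rate $1$. Before the upgrade, Lemma~\ref{lem:prio} with $\nu=n$ gives $\Gamma_p=1+O(\xi)$. After it, the same lemma with $\nu=n_t$ shows that class $t$ fills the line, so $\Gamma_p'=O(\xi)$. The total arrival rate of class $p$ is $2$, and hence $R_p'/R_p\to2$ as $\xi\to0$.
\end{proof}

\begin{remark}[Finite buffers]
The counterexamples and lower-bound constructions of this paper persist in the $M/M/1/m$ version of the equations in~\cite{difftry}, for large $m$. There $s$ is the $M/M/1/m$ blocking probability at load $\rho=\sum_cx_c(1+s+\dots+s^{n_c-1})/\mu$. As $m\to\infty$, this probability tends uniformly to $(1-1/\rho)^+$, so every limit point of $s$ equals the value in~\eqref{eq:service}. Our networks are finite and acyclic, so their rates converge to the fluid rates by induction along a topological order.
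\end{remark}

\section{Conclusions}
\label{sec:conclusion}

With three or more classes, a larger retry budget need not help a class in the fluid model of \textit{DiffTry}. Under class-dependent routing, the worst-case factor on DAGs of depth $d$ is exactly $2^{d-1}-d+1$, and no choice of budgets improves it. Under class-independent routing the factor is at most $2$, and Thm.~\ref{thm:safe} tells an operator, from the budgets alone, whether an upgrade is safe on every network.

These are worst-case results, and our constructions use services of widely different capacities. It remains open how the worst-case factor behaves when the ratio between capacities is bounded. The best factor in Thm.~\ref{thm:safe}(c) is also open for unsafe upgrades of a class with the smallest budget.

\end{document}
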